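# A Short Proof of the Response Incentive Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The response incentive criterion of Carey, Langlois, van Merwijk, Legg and Everitt identifies the variables of a causal influence diagram that every optimal policy can be forced to respond to. Its completeness proof disentangles a system of paths, builds a parity code on them, and adapts the code when nodes coincide. We replace this construction by one local rule: each node tosses a coin and checks that its parents agree with it. Paths may then overlap freely, no special cases arise, and the incentive follows from comparing two settings of the coins. Soundness comes from splitting one sum into two factors, so the proof needs neither the d-separation theorem nor the do-calculus. We also recover the criteria for materiality, value of information, value of control, instrumental control and impact.

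## 1 Introduction

Before relying on an agent, we may want to know what its decisions will be sensitive to. We hope that it reacts to an instruction to stop, and that it does not react to an applicant's race. Often we know which variables affect which, but not the functions that relate them. A *graphical criterion* says what can be concluded from this knowledge alone.

Carey et al. (2020) give such a criterion for *response incentives*: optimal policies can be forced to respond to a variable exactly when it lies upstream of a *requisite* observation. This is the central technical result of their paper. Its construction also supplies their completeness proofs for materiality, value of information and value of control.

The hard direction is completeness, which asks for a suitable model on every diagram that meets the criterion. Existing proofs give separate jobs to the nodes of several chosen paths, and so must control how those paths meet. We avoid this by giving all the nodes the same job.

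**Overview of contributions.** After some setup (Section 2), we state the criterion and explain the new construction (Section 3). Its entire proof is in Appendices A.1–A.3 and uses no outside result. Sections 4 and 5 give the other criteria, which the main proof does not need. We then compare with earlier proofs (Section 6) and conclude (Section 7).

**Running example.** A lender makes a decision $D$ after seeing a credit score $O$ and the result $Z$ of a grant application. The score depends on the applicant's postcode $W$. The grant depends on the score and on the unobserved quality $S$ of the business. The profit $U$ depends on quality and on the decision:

$$W\to O\to Z\leftarrow S\to U,\qquad O\to D,\qquad Z\to D,\qquad D\to U.$$

Can optimality force the lender to respond to the postcode?

## 2 Setup

### 2.1 Structural causal influence models

**Definition 1 (Causal influence diagram).** A single-decision *causal influence diagram* (CID) $\mathcal G$ is a finite directed acyclic graph whose nodes are divided into structure nodes, one decision $D$, and utility nodes. Utility nodes have no children. The parents $\mathbf{Pa}^D$ of $D$ are the *observations*, and an assignment to them is a *context*.

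Every node counts as its own ancestor and descendant. We write $\mathbf U^D$ for the set of utility nodes descending from $D$.

**Definition 2 (Structural causal influence model; Everitt et al., 2021).** A *model* on $\mathcal G$ gives each node $V$ a finite domain, real for utility nodes, and a finite-valued exogenous variable $\mathcal E^V$. The exogenous variables are independent. Each $V\ne D$ has a function $V=f^V(\mathbf{Pa}^V,\mathcal E^V)$, which may ignore some arguments. A *policy* supplies the missing function $D=\pi(\mathbf{Pa}^D,\mathcal E^D)$. It is *optimal* if it maximises the expectation of $\mathcal U$, the sum of the utility nodes.

Given a policy, a *setting* $\varepsilon$ of the exogenous variables determines a value $V(\varepsilon)$ for each node. A *soft intervention* $g$ on a set $\mathbf W$ replaces the functions of its members by arbitrary functions of the same arguments, giving values $V_g(\varepsilon)$. Replacement by constants is written $\mathrm{do}(\mathbf W=\mathbf w)$. By induction along the graph, an intervention changes only descendants of $\mathbf W$.

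A CID *admits* a property if some model on it has that property.

### 2.2 Requisite observations

Paths have no repeated nodes and, unless called directed, may follow arrows either way. An inner node of a path is a *collider* if both adjacent arrows point into it. A path is *active* given $\mathbf S$ if its endpoints and non-colliders lie outside $\mathbf S$ and each collider has a descendant in $\mathbf S$.

**Definition 3 (Requisite observation; Lauritzen and Nilsson, 2001).** An observation $O$ is *requisite* if some path from $O$ to $\mathbf U^D$ is active given $(\mathbf{Pa}^D\cup\{D\})\setminus\{O\}$. The *minimal reduction* $\mathcal G^{\min}$ is obtained by deleting the arrows from non-requisite observations to $D$.

This conditioning set contains $D$ and consists of ancestors of $D$. So a path from $O$ to $\mathbf U^D$ is active exactly when

- **(a)** none of its arrows leaves $D$ or an observation other than $O$, and
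- **(b)** each of its colliders is an ancestor of $D$.

## 3 Response incentives

**Definition 4 (Response incentive; Carey et al., 2020).** A policy *responds* to a set $\mathbf W$ of structure nodes if $D_g(\varepsilon)\ne D(\varepsilon)$ for some soft intervention $g$ on $\mathbf W$ and some setting $\varepsilon$. The set has a *response incentive* if every optimal policy responds to it.

**Theorem 1 (Response incentive criterion).** *A single-decision CID $\mathcal G$ admits a response incentive on a set $\mathbf W$ of structure nodes if and only if $\mathcal G^{\min}$ has a directed path from some $W\in\mathbf W$ to $D$.*

For soundness, we write expected utility as a product in which the non-requisite observations enter only through a nonnegative factor that does not involve the decision.

For completeness, we fix a requisite observation $O$ downstream of $\mathbf W$ and use an *agreement model*. Each node compares its parents with its own coin and outputs $0$ if the check fails. The observation $O$ shows its coin when it passes, while the other observations show only that they passed. If all observations pass, the agent can be paid only by repeating the value of $O$. It must therefore act differently when all coins are $+1$ and when all coins are $-1$. Setting $\mathbf W$ to $0$ makes these two situations look the same, so it changes the decision in one of them.

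In the running example, $O$ is requisite through the path $O\to Z\leftarrow S\to U$. The node $Z$ passes only if $O=S$, and $U$ pays only if $S=D$. A lender who sees $Z$ pass must therefore choose $D=O$. The intervention $\mathrm{do}(W=0)$ turns both observations to $0$ and hides the sign that the lender was following.

## 4 Materiality and value of control

A set of observations is *material* if deleting its arrows into $D$ lowers the maximum expected utility.

**Theorem 2 (Materiality criterion).** *A CID admits materiality of a set of observations if and only if the set contains a requisite observation.*

The criterion for the value of information of structure nodes not descending from $D$ is this theorem, applied after adding arrows from those nodes to $D$.

A set $\mathbf W$ of non-decision nodes has *positive value of control* if some soft intervention on it raises the maximum expected utility.

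**Theorem 3 (Value of control criterion).** *A CID $\mathcal G$ admits positive value of control for $\mathbf W$ if and only if $\mathcal G^{\min}$ has a directed path from $\mathbf W$ to a utility node.*

Both theorems follow from the two lemmas used for Theorem 1 (Appendix A.4).

## 5 Instrumental control and impact incentives

The other two incentive concepts of Carey et al. (2020) already have short proofs. We include them because one model serves for both (Appendix A.5). Let $\mathbf W$ be a set of non-decision nodes.

Write $\mathcal U_{\mathbf W_d}$ for the total utility when $\mathbf W$ is held at the values it would take under $\mathrm{do}(D=d)$. There is an *instrumental control incentive* on $\mathbf W$ in a context $p$ if every optimal policy has $\mathbb E[\mathcal U_{\mathbf W_d}\mid p]\ne\mathbb E[\mathcal U\mid p]$ for some $d$.

**Theorem 4 (Instrumental control incentive criterion).** *A CID admits an instrumental control incentive on $\mathbf W$ if and only if some directed path from $D$ to a utility node meets $\mathbf W$.*

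There is an *impact incentive* on $\mathbf W$ if, for some baseline policy $\pi'$, distance $\delta$ and threshold $c>0$, every optimal policy $\pi$ has $\mathbb E[\delta(\mathbf W_\pi,\mathbf W_{\pi'})]>c$. Here $\mathbf W_\pi$ is the value of $\mathbf W$ under $\pi$.

**Theorem 5 (Impact incentive criterion).** *A CID admits an impact incentive on $\mathbf W$ if and only if $D$ has both a descendant in $\mathbf W$ and a utility descendant.*

## 6 Related work

**Completeness proofs.** All five theorems appear in Carey et al. (2020), which extends Everitt et al. (2021). Completeness for materiality and its analogues was proved by Everitt et al. (2019), Lee and Bareinboim (2020) and Zhang et al. (2020). The standard construction, reviewed by Carey, Lee and Evans (2024), places random bits at the forks of an active path and parities at its colliders. In the multi-decision setting, van Merwijk et al. (2022) separate overlapping paths by copying nodes and transporting the model along a homomorphism.

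From Carey et al. (2020) we keep two ideas: rewarding the decision for matching a hidden sign, and intervening with $0$ to erase that sign. The table shows what changes.

| | Carey et al. (2020) | This paper |
|---|---|---|
| Paths used to define the model | An active path, two directed paths, and one more per collider | None |
| Overlaps between paths | Three rerouting arguments | Irrelevant |
| Structural functions | Depend on the node's role, with three further cases for coinciding nodes | One check at every ancestor of the utility |
| Why the policy responds | Independence from the target after the intervention | Two settings give the same context |
| Tools for soundness | d-separation theorem, intersection property, do-calculus | Splitting a finite sum |

**d-separation.** Disentangling paths goes back to the completeness proof for d-separation of Geiger and Pearl (1988). It is still needed in the mechanised development of Zhang et al. (2026), where it takes extensive case analysis. Using an observed child to impose a constraint on its parents is an old device (Pearl, 1988). What we have not seen elsewhere is its use at every node, with a propagating failure value, to remove the disentangling step.

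**Soundness proofs.** The statement of our Lemma 1 is due to Fagiuoli and Zaffalon (1998) and Lauritzen and Nilsson (2001). Our proof specialises the factorisation argument of Lauritzen et al. (1990), using the arrow-deletion test for d-separation of Darwiche (2009). We claim no novelty for that technique.

## 7 Discussion and conclusion

The response incentive criterion reduces to one factorisation and one local rule. The agreement model depends only on a requisite observation and a utility node connected to it, so a single model serves for all ancestors of that observation. It uses three values per node, a binary decision and a constant intervention, and the response occurs in a setting of positive probability.

The agreement model does give up one feature of the parity construction. There, ignoring the observation costs a constant amount of utility, whereas here the cost may be exponentially small in the number of nodes. None of the criteria concerns the size of this cost. We have not revisited the results of Carey et al. on intent, counterfactual fairness or multiple decisions.

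## References

- R. Carey, E. Langlois, C. van Merwijk, S. Legg and T. Everitt (2020). Incentives for responsiveness, instrumental control and impact. arXiv:2001.07118, revised version.
- R. Carey, S. Lee and R. J. Evans (2024). Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.
- A. Darwiche (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.
- T. Everitt, R. Carey, E. Langlois, P. A. Ortega and S. Legg (2021). Agent incentives: a causal perspective. *AAAI*. arXiv:2102.01685.
- T. Everitt, P. A. Ortega, E. Barnes and S. Legg (2019). Understanding agent incentives using causal influence diagrams, Part I. arXiv:1902.09980.
- E. Fagiuoli and M. Zaffalon (1998). A note about redundancy in influence diagrams. *International Journal of Approximate Reasoning* 19.
- D. Geiger and J. Pearl (1988). On the logic of causal models. *UAI*. arXiv:1304.2355.
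- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
- S. L. Lauritzen and D. Nilsson (2001). Representing and solving decision problems with limited information. *Management Science* 47.
- S. Lee and E. Bareinboim (2020). Characterizing optimal mixed policies: where to intervene and what to observe. *NeurIPS*.
- C. van Merwijk, R. Carey and T. Everitt (2022). A complete criterion for value of information in soluble influence diagrams. *AAAI*. arXiv:2202.11629.
- J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- A. Zhang, Q. Luo, L. Bielicke, E. Jun and A. Chlipala (2026). Causality and semantic separation. *Proc. ACM Program. Lang.* 10 (PLDI). arXiv:2604.22041.
- J. Zhang, D. Kumor and E. Bareinboim (2020). Causal imitation learning with unobserved confounders. *NeurIPS*.

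## A Proofs

### A.1 An optimal policy that uses only requisite observations

**Lemma 1.** *Every model has an optimal policy that is a function of the requisite observations alone.*

*Proof.* The policy affects no utility outside $\mathbf U^D$, so a constant policy will do if $\mathbf U^D$ is empty. Otherwise, let $\mathbf A$ be the set of ancestors of $\mathbf U^D$ other than $D$. It contains every observation. In the subgraph on $\mathbf A$, delete all arrows leaving observations, and let $\mathbf C$ be the set of nodes still joined to $\mathbf U^D$ by a path. Let $\mathbf R$ be the set of observations that lie in $\mathbf C$ or have a child in $\mathbf C$.

*Each $O\in\mathbf R$ is requisite.* By construction, some path in $\mathbf A$ from $O$ to $\mathbf U^D$ satisfies (a). Cut it at its first node $Q$ that is not an ancestor of $D$, and continue along a directed path from $Q$ to $\mathbf U^D$. The continuation contains no ancestor of $D$, so the result is a path and still satisfies (a). All its colliders precede $Q$, so it satisfies (b).

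*Observing $\mathbf R$ suffices.* For a context $p$ and a decision $d$, let $J(p,d)$ be the expectation of $\mathbf 1[\mathbf{Pa}^D=p]\sum_{U\in\mathbf U^D}U$ under $\mathrm{do}(D=d)$. As the exogenous variables are independent,

$$J(p,d)=\sum\Big(\sum_{U\in\mathbf U^D}u\Big)\prod_{V\in\mathbf A}\Pr\big(f^V(\mathbf{pa}^V,\mathcal E^V)=v\big).$$

Here lower case denotes values. The outer sum runs over the unobserved nodes of $\mathbf A$, with the observations fixed at $p$ and $D$ at $d$.

An unobserved node of $\mathbf A$ lies on the same side of $\mathbf C$ as each of its children in $\mathbf A$. Every child of $D$ in $\mathbf A$ lies in $\mathbf C$, since a directed path from it to $\mathbf U^D$ contains no observation. Hence the utilities and the factors with $V\in\mathbf C$ involve only $d$, $p_{\mathbf R}$ and summation variables in $\mathbf C$. The other factors involve only $p$ and summation variables outside $\mathbf C$. The sum therefore splits:

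$$J(p,d)=a(p)\,q(p_{\mathbf R},d),\qquad a(p)\ge0.$$

Up to a constant, a policy $\pi$ earns $\sum_{p,e}\Pr(\mathcal E^D=e)\,J(p,\pi(p,e))$. So it is optimal to choose, for each value of $p_{\mathbf R}$, a fixed maximiser of $q(p_{\mathbf R},\cdot)$. ∎

### A.2 The agreement model

Let $O$ be requisite, with an active path $\mu$ to $U\in\mathbf U^D$. Put $\mathbf Z=\mathbf{Pa}^D\setminus\{O\}$.

The decision takes values $\pm1$, and all other nodes take values in $\{-1,0,1\}$. For $V\neq D$, let $\mathcal E^V$ be a fair coin with values $\pm1$. The variable $\mathcal E^D$ is arbitrary. Non-ancestors of $U$ are constantly $0$, so $\mathcal U=U$.

An ancestor $V\ne D$ of $U$ **passes** if its parents in $\mathbf Z$ are nonzero and all its other parents equal $\mathcal E^V$. Set

$$V=\begin{cases}0&\text{if $V$ does not pass,}\\ 1&\text{if $V$ passes and }V\in\mathbf Z\cup\{U\},\\ \mathcal E^V&\text{otherwise.}\end{cases}$$

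Note that *zeros spread*: a non-decision node with a zero parent is zero.

Fix a value $e$ of $\mathcal E^D$ with positive probability. For $b=\pm1$, let $\varepsilon^b$ be the setting in which $\mathcal E^D=e$ and every coin is $b$. Let $p^b$ be the context in which $O=b$ and every member of $\mathbf Z$ is $1$. By induction along the graph, $\varepsilon^b$ produces the context $p^b$, and it produces $U=1$ if the decision is $b$.

**Lemma 2.** *In the agreement model, every optimal policy has $\pi(p^b,e)=b$ for both $b=\pm1$.*

*Proof.* We first show that, in any setting, context $p^b$ and $U=1$ together imply $D=b$.

No ancestor of $U$ is zero, because a zero would spread along a directed path to $U$ or, if that path meets $D$, to an observation. So every ancestor of $U$ other than $D$ passes.

Let the *sign* of $V\ne D$ be its coin, and let the sign of $D$ be its value. Consider an arrow $X\to Y$, where $X\notin\mathbf Z$ and $Y\ne D$ is an ancestor of $U$. The value of $X$ is its sign and $Y$ passes, so $X$ and $Y$ have the same sign.

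Every arrow on a directed path from $D$ to $U$ is of this kind. So is every arrow of $\mu$, for the following reasons.

- By (a), no arrow of $\mu$ leaves $\mathbf Z\cup\{D\}$. In particular $D$ is not on $\mu$: it would need two incoming arrows, and only $O$ can supply one.
- Every node of $\mu$ is an ancestor of $U$. Following the arrows of $\mu$ from it leads to $U$, to $O$ or to a collider, and the last two are ancestors of $D$ by definition and by (b).

Thus $b=\mathcal E^O=\mathcal E^U=D$, as claimed.

Now suppose $\pi(p^b,e)=-b$. Then $U=0$ whenever the policy receives the input $(p^b,e)$. Changing this one output to $b$ never lowers the utility. It raises it in the setting $\varepsilon^b$, which has positive probability. So $\pi$ is not optimal. ∎

### A.3 Response incentive criterion

*Proof of Theorem 1.* The graphical condition says that some member of $\mathbf W$ is an ancestor of a requisite observation.

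**Soundness.** If the condition fails, no intervention on $\mathbf W$ changes a requisite observation in any setting. So the optimal policy of Lemma 1 does not respond to $\mathbf W$.

**Completeness.** Let $O$ be a requisite observation descending from $\mathbf W$. Take the agreement model for $O$ and any optimal policy. By Lemma 2,

$$D(\varepsilon^{+1})\ne D(\varepsilon^{-1}).$$

Let $g$ be $\mathrm{do}(\mathbf W=0)$. Since zeros spread, $g$ makes every observation descending from $\mathbf W$ zero, including $O$. The remaining observations keep their value, which is $1$ in both settings. The policy thus receives the same input in both, and

$$D_g(\varepsilon^{+1})=D_g(\varepsilon^{-1}).$$

Hence $D_g\ne D$ in one of the two settings. ∎

### A.4 Materiality and value of control criteria

*Proof of Theorem 2.* If the set contains no requisite observation, the optimal policy of Lemma 1 ignores it. If it contains a requisite $O$, take the agreement model for $O$. A policy that ignores $O$ treats $p^{+1}$ and $p^{-1}$ alike, so by Lemma 2 it is not optimal. ∎

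*Proof of Theorem 3.* **Soundness.** Apply Lemma 1 to the model after any intervention on $\mathbf W$. Under the resulting optimal policy, all functions use only arrows of $\mathcal G^{\min}$, in which no utility descends from $\mathbf W$. So the same policy earns as much without the intervention.

**Completeness.** Let $W\in\mathbf W$ have a directed path to a utility node in $\mathcal G^{\min}$. If some such path avoids $D$, let $W=0$, copy its value along the path, and make all other non-decision nodes $0$. Then $\mathrm{do}(W=1)$ gains one unit of utility.

Otherwise, $W$ is an ancestor of a requisite $O$. Let $\mathcal M$ be the agreement model for $O$, and obtain $\mathcal M'$ by replacing $f^W$ with $0$. Every directed path from $W$ to $U$ meets $D$, so $U$ is the same function of the coins and the decision in both models. The context in $\mathcal M'$ is that of $\mathcal M$ with the descendants of $W$, including $O$, replaced by $0$. Each policy in $\mathcal M'$ therefore earns what some policy ignoring $O$ earns in $\mathcal M$. By Lemma 2, this is less than the optimum in $\mathcal M$. Restoring $f^W$ is thus a soft intervention on $\mathcal M'$ that raises the maximum expected utility. ∎

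### A.5 Instrumental control and impact incentive criteria

*Proof of Theorems 4 and 5.* **Soundness.** Suppose the condition of Theorem 4 fails. In $\mathcal U_{\mathbf W_d}$, the members of $\mathbf W$ that do not descend from $D$ are held at the values they take anyway. The other members have no utility descendant. So $\mathcal U_{\mathbf W_d}=\mathcal U$.

Suppose the condition of Theorem 5 fails. Then either $\mathbf W$ does not depend on the policy, or the baseline policy is itself optimal. In both cases some optimal policy has distance $0$ from the baseline.

**Completeness.** Take trivial exogenous variables and $D\in\{0,1\}$. Let every other node be the product of its parents, with the empty product equal to $1$. Descendants of $D$ then equal $D$, and all other nodes equal $1$. Under either condition some utility descends from $D$, so optimal policies choose $D=1$.

For Theorem 4, holding $\mathbf W$ at its values under $\mathrm{do}(D=0)$ sends a zero down the given path. This lowers one utility and raises none. For Theorem 5, the baseline $D=0$ changes a member of $\mathbf W$, so the discrete metric and $c=1/2$ give an impact incentive. ∎
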